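# Spectral limits of exact quantum sensing for random-time channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Without an energy constraint, discriminating bosonic dephasing channels is equivalent to discriminating the probability densities that define them. Huang, Lami, and Wilde, who proved this, suggested that it might remain true for a large class of Hamiltonians in place of the photon number. We determine that class. For an arbitrary Hamiltonian and an arbitrary family of densities, we give a necessary and sufficient condition on the spectrum for the density to be recoverable from the channel. For two densities with common support and finite relative entropy, the same condition decides whether adaptive strategies reach the classical Stein exponent. The longest time window on which all densities are recoverable lies between $\pi/\delta$ and $2\pi/\delta$, where $\delta$ is the smallest level spacing that the spectrum sustains over arbitrarily long stretches. Both constants are optimal, and for $0<\delta<\infty$ the upper one is attained only if the spectrum asymptotically contains a harmonic oscillator. For spectra of zero density, including that of an oscillator with any nonzero Kerr term, we construct densities with arbitrarily large relative entropy whose channels have an arbitrarily small adaptive Stein exponent.

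## I. Introduction

A system that evolves under a Hamiltonian $H$ for a random time with probability density $p$ undergoes the channel

$$
\mathcal N_p(\rho):=\int_{\mathbb R}dt\,p(t)\,U_t\rho U_t^\dagger,\qquad U_t:=e^{-iHt}. \tag{1}
$$

When $H$ is the photon number $\hat n$ and $p$ is supported on an interval of length $2\pi$, this is a bosonic dephasing channel. Huang, Lami, and Wilde [1] showed that the optimal error probabilities for adaptively discriminating two such channels equal those for discriminating their densities.

Their converse is a simulation argument due to Matsumoto [2], and it holds for every $H$. Their attainability proof *seizes* the environment, in the terminology of [3]: a suitable probe and measurement return a sample whose distribution is arbitrarily close to $p$. They close by suggesting that seizing might be possible for a large class of Hamiltonians. The motivation is a result of Winter [4, Proposition 2]: for every unbounded $H\ge0$ and a dense set of times $t$, conjugation by $U_t$ has diamond distance two from the identity.

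Later work has studied energy constraints while keeping the photon number as generator [5, 6]. To our knowledge, the question about general Hamiltonians has remained open. We answer it by determining:

1. exactly which families of densities a given Hamiltonian can seize;
2. optimal bounds, in terms of the level spacing, on the time window where all densities can be seized;
3. exactly which Hamiltonians can lose almost all distinguishability, however short the window.

Unboundedness turns out to be far from sufficient. What matters is whether a limit of translates of the spectrum, in the sense of Beurling, carries a positive measure with prescribed Fourier support. For a time window, the Fourier transform must vanish on a punctured interval around zero. Measures with this property are called stealthy in statistical physics. Stealthy point processes are known to have bounded holes [7] and, when uniformly separated, to obey a density bound [8].

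Our contribution is the classification in Theorems 1, 3, and 4. We claim no novelty for two auxiliary tools, whose proofs are included for completeness. Lemma 6 is a stability estimate for data processing, obtained by the method of Petz, Carlen–Vershynina, and Gao–Wilde [9–11]. Lemma 8 concerns positive trigonometric quadrature, for which see [12].

Section II fixes the tasks, Section III states the results, and Section IV gives examples. Sections V and VI prove the optimality and attainability parts of the criterion. Sections VII and VIII treat time windows and sparse spectra, and Section IX concludes. Three lemmas are proved in the appendices.

## II. Channel discrimination and seizing

Throughout, $H$ is self-adjoint with spectrum $\Lambda$, all Hilbert spaces are separable, and there is no energy constraint. Reference systems are arbitrary, and identities on them are suppressed. We define $\mathcal N_f$ by (1) for every $f\in L^1(\mathbb R)$, and write $\hat f(u):=\int dx\,e^{-ixu}f(x)$ and $\check f(x):=\hat f(-x)$.

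### A. Channel discrimination

An adaptive strategy calls the unknown channel $n$ times, applies arbitrary channels between the calls, and decides between $\mathcal N_p$ and $\mathcal N_q$. Let $\varphi(t_1,\dots,t_n)$ be the probability of deciding $\mathcal N_p$ when the random times take the indicated values. The error probabilities are

$$
\alpha=1-\int\varphi\,p^{\otimes n},\qquad \beta=\int\varphi\,q^{\otimes n}. \tag{2}
$$

Let $\mathcal R_n^H(p,q)$ be the closure of the set of achievable pairs $(\alpha,\beta)$. Let $\mathcal R_n(p,q)$ be the classical region, obtained by allowing every measurable $\varphi$ with values in $[0,1]$. The adaptive Stein exponent is

$$
Z(p,q):=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\ \sup\{-\tfrac1n\ln\beta:\ \alpha\le\varepsilon\},
$$

where the supremum is over strategies. By (2) and Stein's lemma, $\mathcal R^H_n\subseteq\mathcal R_n$ and $Z(p,q)\le D(p\Vert q)$.

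### B. Seizing

A family $\mathcal P$ of densities is *seizable* if there are probe states $\psi_\nu$ and measurements $M_\nu$ with real outcomes such that, for every $p\in\mathcal P$, the outcome distribution on $\mathcal N_p(\psi_\nu)$ converges to $p$ in total variation as $\nu\to\infty$. Every classical test, and the risk of every classical estimator with bounded cost, can then be reproduced in the limit.

The map from $p$ to the outcome distribution is a contraction, and $L^1$ is separable. It therefore suffices to seize each finite subfamily to arbitrary accuracy. For the same reason, the $L^1$ closure of a seizable family is seizable.

## III. Main results

### A. The spectral criterion

For closed sets $\Gamma,\Lambda\subseteq\mathbb R$, write $\Gamma\prec\Lambda$ if, for all $R,\varepsilon>0$, some translate of $\Gamma\cap[-R,R]$ lies in the $\varepsilon$-neighborhood of $\Lambda$. This relation is transitive and unaffected by translations. Define the *sustained spacing*

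$$
\delta:=\inf\{d:\ \Lambda\text{ contains chains }x_0<\dots<x_N\text{ with steps}\le d\text{ and }x_N-x_0\text{ arbitrarily large}\},
$$

with $\inf\emptyset=\infty$. If some $\Gamma\prec\Lambda$ meets every closed interval of length $d$, then $\delta\le d$. Also, $\delta=0$ if and only if $\mathbb R\prec\Lambda$.

The *periods* of a family form the closed set

$$
\operatorname{Per}\mathcal P:=\{u:\ p(t)q(t+u)=q(t)p(t+u)\text{ for all }p,q\in\mathcal P\text{ and a.e. }t\}.
$$

Call a nonzero positive measure $\mu$ on $\mathbb R$ *admissible* if $\int(1+x^2)^{-1}d\mu<\infty$. For a closed set $E$, consider the following condition.

> $\mathsf C(E)$: there is an admissible $\mu$ with $\operatorname{supp}\mu\prec\Lambda$ and $\operatorname{supp}\hat\mu\subseteq E$.

**Theorem 1.**

(a) *A family $\mathcal P$ is seizable if and only if $\mathsf C(\operatorname{Per}\mathcal P)$ holds.*

(b) *Suppose that $p$ and $q$ vanish on the same set, up to measure zero, and that $D(p\Vert q)<\infty$. The following are equivalent:*

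- *$\{p,q\}$ is seizable;*
- *$\mathcal R_n^H(p,q)=\mathcal R_n(p,q)$ for all $n$;*
- *$Z(p,q)=D(p\Vert q)$.*

*If they fail, there is $\eta>0$ such that every adaptive strategy, with any number $n$ of calls, obeys*

$$
(1-\alpha)\ln\frac1\beta\le n\,\big(D(p\Vert q)-\eta\big)+\ln2. \tag{3}
$$

For densities of full support, only two mechanisms permit seizing: the levels become dense, or they asymptotically contain a harmonic ladder.

**Corollary 2.** *Let $p\ne q$ be positive almost everywhere on $\mathbb R$. If $p/q$ is not periodic, then $\{p,q\}$ is seizable if and only if $\delta=0$, and in that case the family of all densities is seizable. If $p/q$ has least period $\tau$, then $\{p,q\}$ is seizable if and only if $(2\pi/\tau)\mathbb Z\prec\Lambda$.*

In particular, for any two distinct Gaussian densities, the classical Stein exponent is attained if and only if $\delta=0$.

### B. The seizable window

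Let $\mathcal P_T$ be the family of all densities on $[0,T]$. Let $T_*$ be the supremum of those $T$ for which $\mathcal P_T$ is seizable, with $T_*=0$ if there are none.

**Theorem 3.** *With the conventions $1/0=\infty$ and $1/\infty=0$, every Hamiltonian satisfies*

$$
\frac\pi\delta\le T_*\le\frac{2\pi}\delta. \tag{4}
$$

*Neither constant can be improved. For $0<\delta<\infty$, equality holds on the right if and only if $\delta\mathbb Z\prec\Lambda$.*

*Moreover, let $p,q$ be positive on an interval of length greater than $T_*$ and zero outside it, with $p/q$ continuous and strictly monotone there. For every $n$, the minimum of $\alpha+\beta$ over $\mathcal R^H_n(p,q)$ strictly exceeds the classical minimum. If $D(p\Vert q)<\infty$, then also $Z(p,q)<D(p\Vert q)$.*

### C. A zero–one law

Let $\Lambda_R:=\{x:\operatorname{dist}(x,\Lambda)<R\}$ and define

$$
\varrho(R):=\limsup_{L\to\infty}\sup_x\frac{|\Lambda_R\cap[x,x+L]|}{L}.
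$$

We call $H$ *sparse*, or its spectrum of zero density, if $\varrho(1)=0$. The worst-case fraction of distinguishability that survives on a window of length $T$ is

$$
\kappa(T):=\inf_{p\ne q\in\mathcal P_T}\frac{\Vert\mathcal N_p-\mathcal N_q\Vert_\diamond}{\Vert p-q\Vert_1}.
$$

**Theorem 4.**

(a) *If $H$ is not sparse, then $\kappa(T)\to1$ as $T\to0$.*

(b) *If $H$ is sparse, then $\kappa(T)=0$ for every $T>0$. Furthermore, let $q$ be uniform on $[0,T]$. For all $M,\varepsilon>0$ there is a smooth positive density $p$ on $[0,T]$ with $D(p\Vert q)\ge M$ such that every adaptive strategy with $n$ calls obeys*

$$
\beta\ge(1-\alpha)^2e^{-n\varepsilon}. \tag{5}
$$

## IV. Examples of Hamiltonians

| Hamiltonian | $\delta$ | $T_*$ | Sparse |
|---|---|---|---|
| Spectrum containing a half-line | $0$ | $\infty$ | no |
| $\hat n^\gamma$, $0<\gamma<1$ | $0$ | $\infty$ | no |
| $\hat n_1+\omega\hat n_2$, $\omega>0$ irrational | $0$ | $\infty$ | no |
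| $\hat n$ | $1$ | $2\pi$ | no |
| $\hat n+\epsilon(-1)^{\hat n}$, $0<\epsilon<\frac12$ | $1+2\epsilon$ | $\pi$ | no |
| Spectrum equal to the squarefree integers | $\infty$ | $0$ | no |
| $\hat n+\chi\hat n^2$ with $\chi\ne0$, or $\hat n^\gamma$ with $\gamma>1$ | $\infty$ | $0$ | yes |
| Any bounded $H$ | $\infty$ | $0$ | yes |

The fourth row is the setting of [1], which is thus the equality case of (4). The fifth row, verified in Section VII, shows that an arbitrarily weak parity term halves the window.

The squarefree integers have positive density, but by the Chinese remainder theorem gaps of any given length recur periodically. The corresponding Hamiltonian has no seizable window, although $\kappa(T)\to1$.

The Kerr oscillator with $\chi>0$ satisfies the hypothesis of Winter's proposition. It nevertheless obeys (5), however small $\chi$ is.

## V. Optimality

We first turn an operational statement into a statement about the energy distribution of the probe. For square-integrable functions $F,G$ of $t$ with values in the Hilbert–Schmidt operators, set $\Phi(F,G)(x):=\langle\check F(x),\check G(x)\rangle$. The Cauchy–Schwarz inequality and Plancherel's theorem give

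$$
\Vert\Phi(F,G)\Vert_1\le2\pi\Vert F\Vert_2\Vert G\Vert_2. \tag{6}
$$

Let $\xi\xi^\dagger$ be a state, let $P$ be the distribution of $H$ in it, and let $a,b\in L^2(\mathbb R)$. For integrable $a$, the transform of $a(t)U_t\xi$ is $\check a(x-H)\xi$. By the spectral theorem and continuity,

$$
\Phi(aU\xi,\,bU\xi)=P*k_{a,b},\qquad k_{a,b}:=\overline{\check a}\,\check b,\qquad
\hat k_{a,b}(u)=2\pi\!\int\!dt\,\overline{a(t)}\,b(t+u). \tag{7}
$$

The next lemma, proved in Appendix A, produces the measure required by the criterion.

**Lemma 5.** *Let $E$ be closed and let $P_\nu$ be probability measures on $\Lambda$. Suppose that for each $u\notin E$ there is $k\in L^1(\mathbb R)$ with $\hat k(u)\ne0$ and $\Vert P_\nu*k\Vert_1\to0$. Then $\mathsf C(E)$ holds.*

### A. Seizing implies the spectral condition

For $0\le Q\le I$, put $\varphi(t):=\operatorname{Tr}[QU_t\xi\xi^\dagger U_t^\dagger]$. We have

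$$
\Phi(F,G)=\Phi(\sqrt QF,\sqrt QG)+\Phi(\sqrt{I-Q}\,F,\sqrt{I-Q}\,G).
$$

Hence (6) and (7) yield

$$
\Vert P*k_{a,b}\Vert_1\le2\pi\Big(\Vert a\sqrt\varphi\Vert_2\Vert b\Vert_2+\Vert a\Vert_2\Vert b\sqrt{1-\varphi}\Vert_2\Big). \tag{8}
$$

Suppose that $(\psi_\nu,M_\nu)$ seizes $\mathcal P$, and let $P_\nu$ be the energy distribution of $\psi_\nu$. Take $u\notin\operatorname{Per}\mathcal P$, with witnesses $p,q$. Put $m:=p+q$, and $w:=p/m$ on $\{m>0\}$.

On a set of positive measure, $w(t)$ and $w(t+u)$ are both defined and differ. After exchanging $p$ and $q$ if necessary, we can therefore find $c$ such that $\{w=c\}$ is null and the sets $A:=\{w<c\}$ and $B:=\{w>c\}$ satisfy $|A\cap(B-u)|>0$.

Let $\varphi_\nu$ correspond to $\psi_\nu$ and $Q=M_\nu(B)$. Seizing implies

$$
\int|p-cm|\,|1_B-\varphi_\nu|=\int(p-cm)(1_B-\varphi_\nu)\to0.
$$

Thus $\varphi_\nu\to1_B$ in measure with respect to $m\,dt$, and hence in $L^1(m\,dt)$. For $a=\sqrt m\,1_A$ and $b=\sqrt m\,1_B$, the right side of (8) tends to zero, while $\hat k_{a,b}(u)>0$. Lemma 5 gives $\mathsf C(\operatorname{Per}\mathcal P)$, which is the "only if" part of Theorem 1(a).

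### B. Adaptive strategies

Let $p,q$ be as in Theorem 1(b), and put $r:=p/q$. For states $\rho,\sigma$ with $D(\rho\Vert\sigma)<\infty$, write $\rho':=\mathcal N_p(\rho)$ and $\sigma':=\mathcal N_q(\sigma)$. By data processing,

$$
\mathcal E(\rho,\sigma):=D(\rho\Vert\sigma)+D(p\Vert q)-D(\rho'\Vert\sigma')\ge0.
$$

Let $\eta$ be the infimum of $\mathcal E$ over all such pairs and all reference systems. Each channel call increases the relative entropy between the two hypotheses by at most $D(p\Vert q)-\eta$, and the intervening operations do not increase it. The final binary outcome has relative entropy at least $(1-\alpha)\ln(1/\beta)-\ln2$. This gives (3).

It remains to show that $\eta=0$ implies $\mathsf C(\operatorname{Per}\{p,q\})$. Define $v_s:=\sigma^{is}\rho^{-is}$ and $v'_s:=\sigma'^{\,is}\rho'^{\,-is}$, with powers taken on supports, and put

$$
F_s(t):=U_tv_s\rho^{1/2},\qquad G_s(t):=r(t)^{is}v_s'U_t\rho^{1/2},\qquad e(s)^2:=\int dt\,p(t)\Vert F_s(t)-G_s(t)\Vert_2^2.
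$$

The following estimate is proved in Appendix B.

**Lemma 6.** $\displaystyle\ \frac\pi2\int_{\mathbb R}\frac{e(s)^2}{\sinh^2\pi s}\,ds\le\mathcal E(\rho,\sigma).$

Let $P_s$ be the energy distribution of the state $v_s\rho v_s^\dagger$. For sets $A,B\subseteq\{p>0\}$, put $a=\sqrt p\,1_A$, $b=\sqrt p\,1_B$, and $k_s:=k_{ar^{is},\,br^{is}}$. The operator $v_s'$ is isometric on the support of $\rho'$, which contains the range of $U_t\rho^{1/2}$ for $p$-almost every $t$. By (7),

$$
\Phi(aF_s,bF_s)=P_s*k_0,\qquad\Phi(aG_s,bG_s)=P_0*k_s.
$$

Applying (6) to each argument in turn gives

$$
\Vert P_s*k_0-P_0*k_s\Vert_1\le4\pi e(s). \tag{9}
$$

We average this against the probability density $\gamma_\theta(s):=(1-\cos\theta s)/(\pi\theta s^2)$, whose Fourier transform vanishes outside $(-\theta,\theta)$. Note that

$$
\hat k_s(y)=2\pi\int dt\,a(t)b(t+y)\,e^{is[\ln r(t+y)-\ln r(t)]}.
$$

If the values of $\ln r$ on $A$ are at distance at least $\theta$ from its values on $B$, it follows that $\int ds\,\gamma_\theta(s)k_s=0$. Then (9) gives

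$$
\Vert\bar P*k_0\Vert_1\le4\pi\int ds\,\gamma_\theta(s)e(s),\qquad\bar P:=\int ds\,\gamma_\theta(s)P_s. \tag{10}
$$

The probability measure $\bar P$ is supported on $\Lambda$ and does not depend on $A$ or $B$.

If $\eta=0$, take pairs of states with $\mathcal E\to0$. The corresponding functions $e_\nu$ are bounded by two, and by Lemma 6 they tend to zero in $L^2$ on bounded sets. We can thus let $\theta_\nu\to0$ slowly enough that $\int\gamma_{\theta_\nu}e_\nu\to0$.

For each $u\notin\operatorname{Per}\{p,q\}$, there are sets $A,B\subseteq\{p>0\}$ with $|A\cap(B-u)|>0$ on which the values of $\ln r$ are a positive distance apart. Then $\hat k_0(u)>0$, and (10) applies for all large $\nu$. Lemma 5, applied to the measures $\bar P_\nu$, gives $\mathsf C(\operatorname{Per}\{p,q\})$.

## VI. Attainability

A probability measure $P$ defines an ideal clock, whose state at time $t$ is the vector $\chi_t\in L^2(P)$ given by $\chi_t(x)=e^{-ixt}$. The Hamiltonian can imitate this clock whenever $P$ is concentrated near its spectrum.

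**Lemma 7.** *For every $R>0$ there is an isometry $W$ from $L^2(P)$ into the system and a reference such that*

$$
\Vert U_tW\chi_0-W\chi_t\Vert^2\le R^2t^2+4P(\mathbb R\setminus\Lambda_R)\quad\text{for all }t.
$$

*Proof.* The open sets $\{x:\Vert(H-x)e\Vert<R\}$, with $e$ a unit vector in the domain of $H$, cover $\Lambda_R$. A countable subcover gives a measurable choice of unit vectors $e_x$ with $\Vert(H-x)e_x\Vert<R$ on $\Lambda_R$. Outside $\Lambda_R$, let $e_x$ be a fixed unit vector.

Take $L^2(P)$ as the reference and define $(Wf)(x):=f(x)e_x$. The norm $\Vert(U_t-e^{-ixt})e_x\Vert$ is at most $R|t|$ on $\Lambda_R$ and at most two elsewhere. Integrating its square proves the claim. ∎

Assume $\mathsf C(\operatorname{Per}\mathcal P)$, with measure $\mu$. Fix $p_1,\dots,p_J\in\mathcal P$ and $\varepsilon>0$, and put $m:=\sum_jp_j$. Partition $\{m>0\}$ into finitely many cells $S_i$, according to which cube of a grid of side $\varepsilon$ contains the vector $(p_j(t)/m(t))_j$.

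Suppose that we learn the cell containing $t$ and output a fresh sample from $m$, normalized on that cell. The output density is within $J\varepsilon$ of $p_j$ in $L^1$, for each $j$. It therefore suffices to identify the cell with arbitrarily small error, averaged against $m$.

Choose compact sets $C_i\subseteq S_i$ that consist of Lebesgue density points of $S_i$ and together carry all but an arbitrarily small part of $m$. If $i\ne l$ and $u\in C_l-C_i$, then $|S_i\cap(S_l-u)|>0$. Such a $u$ is not a period, since a period satisfies $p_j(t)m(t+u)=m(t)p_j(t+u)$ almost everywhere for every $j$. Hence the compact set

$$
K:=\bigcup_{i\ne l}(C_l-C_i)
$$

has distance $d>0$ from $\operatorname{supp}\hat\mu$.

Take a Schwartz function $w\ge0$ with $\operatorname{supp}\hat w\subset(-d,d)$ and $\int w\,d\mu=1$, and set $P:=w\mu$. Then $\hat P$ vanishes on $K$. The closed spans of the sets $\{\chi_t:t\in C_i\}$ are therefore mutually orthogonal, so a projective measurement on the ideal clock identifies $i$ without error for $t\in\bigcup_iC_i$.

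Translating $P$ preserves this orthogonality. Since $\operatorname{supp}\mu\prec\Lambda$, for every $R>0$ some translate of $P$ has arbitrarily little mass outside $\Lambda_R$. The set $\bigcup_iC_i$ is bounded, so Lemma 7 implements the clock on it uniformly, to any accuracy. This completes the proof of Theorem 1(a).

For part (b), seizing in each call gives equality of the testing regions. Equality of the regions gives $Z=D$ by Stein's lemma. If $\{p,q\}$ is not seizable, part (a) and Section V B give (3) with $\eta>0$, and so $Z\le D-\eta$. ∎

## VII. Full support and finite windows

We use two elementary facts.

**(F1)** *If $\mu$ is admissible, then near an isolated point $u_0$ of its support, $\hat\mu$ is a multiple of a point mass.* Indeed, convolving $\mu$ with a Schwartz function that isolates $u_0$ gives $e^{iu_0x}$ times a polynomial. This function is integrable against $(1+x^2)^{-1}$, so the polynomial is constant.

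**(F2)** *Suppose that $\mu_\nu\to\mu$ vaguely and that, for every $R$ and all large $\nu$, the set $\operatorname{supp}\mu_\nu\cap[-R,R]$ lies in a translate of $\Gamma$. Then $\operatorname{supp}\mu\prec\Gamma$.* To see this, cover a compact part of $\operatorname{supp}\mu$ by finitely many short open intervals of positive $\mu$-measure. Each has positive $\mu_\nu$-measure for large $\nu$.

### A. Proof of Corollary 2

The periods of $p/q$ form a proper closed subgroup of $\mathbb R$. If it is $\{0\}$, then by (F1) the measures allowed by the criterion are the multiples of Lebesgue measure. The criterion reads $\mathbb R\prec\Lambda$, and it then holds for every family.

If the subgroup is $\tau\mathbb Z$, then (F1) shows that $\mu$ is $2\pi/\tau$-periodic. Its support thus contains a coset of $(2\pi/\tau)\mathbb Z$. Conversely, the counting measure on this lattice has Fourier support $\tau\mathbb Z$. ∎

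### B. Proof of Theorem 3

We have $\operatorname{Per}\mathcal P_T=E_T:=\{0\}\cup\{u:|u|\ge T\}$. Call an admissible $\mu$ a *$T$-quadrature* if

$$
\int f\,d\mu=\int f\,dx \tag{11}
$$

for every Schwartz function $f$ with $\operatorname{supp}\hat f\subset(-T,T)$. By Theorem 1 and (F1), $\mathcal P_T$ is seizable if and only if some $T$-quadrature has $\operatorname{supp}\mu\prec\Lambda$.

Applying (11) to the translates of one nonnegative $f$ bounds $\mu([x,x+1])$ by a constant depending only on $T$. The set of $T$-quadratures is therefore vaguely compact, as well as translation invariant.

*Upper bound.* We use Logan's extremal function [13],

$$
f(x):=\frac{\cos^2(Tx/2)}{1-(Tx/\pi)^2}=\frac\pi{4T}\int_{-T}^Tdu\,\sin\!\Big(\frac{\pi|u|}T\Big)e^{ixu}.
$$

It has integral zero. It also satisfies (11), by dominated convergence applied to $f((1-2\varepsilon)x)\,h(\varepsilon Tx)$, where $h$ is Schwartz, $h(0)=1$, and $\operatorname{supp}\hat h\subseteq[-1,1]$.

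For $|x|\ge\pi/T$ we have $f(x)\le0$, with equality only at odd multiples of $\pi/T$. Hence a $T$-quadrature with no mass in $(-\pi/T,\pi/T)$ is supported on those multiples. A longer gap is impossible, since two slightly different choices of its center would confine the support to two disjoint lattice cosets.

The support thus meets every closed interval of length $2\pi/T$, which gives $\delta\le2\pi/T$. We have also shown that if one gap has length $2\pi/T$, the support is an entire coset of $(2\pi/T)\mathbb Z$.

*Equality.* If $\delta\mathbb Z\prec\Lambda$, then $\delta$ times the counting measure on $\delta\mathbb Z$ is a $2\pi/\delta$-quadrature, so $T_*=2\pi/\delta$.

Conversely, suppose that $T_*=2\pi/\delta$. The family $\mathcal P_{T_*}$ is the closure of $\bigcup_{T<T_*}\mathcal P_T$, so it is seizable. Let $\mu$ be a corresponding quadrature. By the definition of $\delta$, the supremum of the gap lengths of $\operatorname{supp}\mu$ cannot be smaller than $\delta$. Center at the origin a sequence of gaps whose lengths tend to $\delta$, and take a vague limit of the translated measures. The limit is a $T_*$-quadrature with no mass in $(-\delta/2,\delta/2)$, so its support is a coset of $\delta\mathbb Z$. By (F2), $\delta\mathbb Z\prec\operatorname{supp}\mu\prec\Lambda$.

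*Lower bound.* The following lemma is proved in Appendix C.

**Lemma 8.** *Let $X\subset\mathbb R/L\mathbb Z$ be finite, with consecutive points at most $d$ apart. Then $X$ carries a probability measure whose Fourier coefficients vanish at all frequencies $u\in(2\pi/L)\mathbb Z$ with $0<|u|\le\pi/d$.*

Fix $d>\delta$. Take a chain in $\Lambda$ with steps at most $d$ and total length $L$, center it at the origin, and extend it with period $L$. The periodic extension of the measure from Lemma 8, multiplied by $L$, is a $\pi/d$-quadrature. Let $L\to\infty$ and take a vague limit. By (F2), $T_*\ge\pi/d$, and we let $d$ decrease to $\delta$.

*Optimality of the constants.* The Hamiltonian $\hat n$ attains the upper bound. For $H=\hat n+\epsilon(-1)^{\hat n}$ with $0<\epsilon<1/2$, we have $\delta=1+2\epsilon$. Also $2\mathbb Z\prec\Lambda$, so $T_*\ge\pi$.

The spectrum lies in the zero set of the $2$-periodic function $g(x):=\sin\pi\epsilon-\sin\pi x$. By compactness of the shifts modulo two, every $\Gamma\prec\Lambda$ lies in a translate of this zero set. Suppose that the zero set carried a $T$-quadrature with $T>\pi$. Apply (11) to $gh$, where $h$ is Schwartz, $\int h=1$, and $\hat h$ is supported sufficiently close to zero. The left side is zero and the right side is $\sin\pi\epsilon$, a contradiction. Thus $T_*=\pi$, and $T_*\delta\to\pi$ as $\epsilon\to0$.

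*Failure for each $n$.* Let $S$ be the interval in the last part of the theorem, put $r:=p/q$, and fix a finite $T$ with $T_*<T\le|S|$. Suppose that the tests $\varphi_\nu$ of a sequence of strategies approach the classical minimum of $\alpha+\beta$. Their excess error is

$$
\int|p^{\otimes n}-q^{\otimes n}|\;\big|\varphi_\nu-1_{\{\prod_ir(t_i)>1\}}\big|.
$$

The set where $\prod_ir(t_i)=1$ is null, so a subsequence converges to the indicator almost everywhere on $S^n$.

The function $r$ equals one at an interior point of $S$. By Fubini's theorem, we can fix $t_2,\dots,t_n$ near that point so that convergence holds for almost every $t_1$. The limit is then the indicator of one of the two intervals $A,B$ into which an interior point divides $S$; call it $1_B$.

With $t_2,\dots,t_n$ fixed, each strategy is a single-use test of $t_1$. Thus (8) tends to zero for $a=\sqrt p\,1_A$ and $b=\sqrt p\,1_B$. For every $0<|u|<T$, the Fourier transform of $k_{a,b}$ or of its complex conjugate is nonzero at $u$. Lemma 5 gives $\mathsf C(E_T)$, contradicting $T>T_*$.

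Finally, strict monotonicity gives $\operatorname{Per}\{p,q\}\subseteq E_T$. The statement about $Z$ follows from Theorem 1. ∎

## VIII. Spectra of positive and zero density

### A. Proof of Theorem 4(a)

If $\varrho(1)>0$, then $\varrho(R)\to1$ as $R\to\infty$. This is the continuous form of an observation of Hindman [14]. To prove it, choose $L$ such that $\Lambda_1$ fills at most a fraction $\varrho(1)+\varepsilon$ of every interval of length $L$. Cut a long interval into blocks of that length. Each block that meets $\Lambda_1$ lies in $\Lambda_{1+L}$, so

$$
\varrho(1)\le(\varrho(1)+\varepsilon)\,\varrho(1+L).
$$

Given $\varepsilon>0$, we can therefore fix $R$ and find arbitrarily long intervals $J$ with $|J\setminus\Lambda_R|\le\varepsilon|J|$. Let $P$ be uniform on $J$. Measuring the variable Fourier conjugate to $x$ in the clock state $\chi_t$ gives an outcome $t'$ with density $\gamma_{|J|}(t'-t)$. For $f=p-q$ with $p,q\in\mathcal P_T$, Lemma 7 yields

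$$
\Vert\mathcal N_f\Vert_\diamond\ge\Vert f*\gamma_{|J|}\Vert_1-2\sqrt{R^2T^2+4\varepsilon}\,\Vert f\Vert_1.
$$

As $|J|\to\infty$, the first term tends to $\Vert f\Vert_1$. Hence $\kappa(T)\ge1-2\sqrt{R^2T^2+4\varepsilon}$. Let $T\to0$ and then $\varepsilon\to0$. ∎

### B. Proof of Theorem 4(b)

A chirp spreads its Fourier weight thinly over a long frequency range. Each level of a sparse Hamiltonian has few transitions in that range, so a chirped modulation of the density is almost invisible.

**Lemma 9.** *If $H$ is sparse and $f_N(t):=1_{[0,T]}(t)e^{iNt^2}$, then $\Vert\mathcal N_{f_N}\Vert_\diamond\to0$ as $|N|\to\infty$.*

*Proof.* Fix $0<h<1$ and replace $H$ by $h\lfloor H/h\rfloor$. This changes $U_t$ by at most $hT$ in norm for $t\in[0,T]$, and so changes $\mathcal N_{f_N}$ by at most $2hT^2$ in diamond norm.

Let $\Lambda'\subseteq h\mathbb Z$ be the new spectrum, with eigenprojections $\Pi_\lambda$. The intervals $[\lambda,\lambda+h)$ for $\lambda\in\Lambda'$ are disjoint and lie in $\Lambda_1$. Hence an interval of length $L$ contains $o(L)$ points of $\Lambda'$, uniformly in its position.

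The new map is $X\mapsto\sum_{\lambda'}A_{\lambda'}X\Pi_{\lambda'}$, where $A_{\lambda'}:=\sum_\lambda\hat f_N(\lambda-\lambda')\Pi_\lambda$. By Cauchy–Schwarz on rank-one inputs, its squared diamond norm is at most

$$
\Big\Vert\sum_{\lambda'}A_{\lambda'}^\dagger A_{\lambda'}\Big\Vert=\sup_{\lambda\in\Lambda'}\sum_{\lambda'\in\Lambda'}|\hat f_N(\lambda-\lambda')|^2. \tag{12}
$$

Van der Corput's estimates give $|\hat f_N(x)|\le C|N|^{-1/2}$ for all $x$, and $|\hat f_N(x)|\le C/|x|$ for $|x|\ge4|N|T$. In (12) there are $o(|N|)$ terms with $|\lambda-\lambda'|<4|N|T$, each of size $O(1/|N|)$. The remaining terms are bounded by a tail of the convergent series $\sum_{j\ne0}C^2/(hj)^2$. Thus (12) tends to zero, and we then let $h\to0$. ∎

The next lemma converts this single-use estimate into a bound on all adaptive strategies.

**Lemma 10.** *If $|p-q|\le cq$ and $\Vert\mathcal N_p-\mathcal N_q\Vert_\diamond\le\zeta$, with $c,\zeta>0$, then every adaptive strategy with $n$ calls obeys*

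$$
\beta\ge(1-\alpha)^2e^{-2n\sqrt{c\zeta}}.
$$

*Proof.* Consider the polynomial $F(z):=\int\varphi\,\big(q+z(p-q)\big)^{\otimes n}$, for which $F(1)=1-\alpha$. Since $\varphi\ge0$,

$$
|F(z)|\le\beta(1+c|z|)^n.
$$

The number $F(z)$ is also obtained by inserting the map $\mathcal N_q+z\mathcal N_{p-q}$ into the strategy. Submultiplicativity of the diamond norm gives

$$
|F(z)|\le(1+\zeta|z|)^n.
$$

Use the first bound on $|z|=1/R$ and the second on $|z|=R$. Hadamard's three-circles theorem gives $(1-\alpha)^2\le\beta\,e^{n(c/R+\zeta R)}$. Take $R=\sqrt{c/\zeta}$. ∎

To construct the densities, choose a strictly positive trigonometric polynomial $g$ of mean one such that $g\ln g$ has mean greater than $M$. The average of the constant one and a Fejér kernel of high order will do. On $[0,T]$, set

$$
p_N(t):=\frac{g(Nt^2)}{z_N},\qquad z_N:=\int_0^Tdt\,g(Nt^2).
$$

Since $\hat f_{kN}(0)\to0$ for every integer $k\ne0$, the phase $Nt^2$ becomes uniformly distributed modulo $2\pi$ as $N\to\infty$. Consequently $z_N\to T$, the divergence $D(p_N\Vert q)$ tends to the mean of $g\ln g$, and $\Vert p_N-q\Vert_1$ tends to the mean of $|g-1|$, which is positive.

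On $[0,T]$, the difference $p_N-q$ is a constant tending to zero plus a combination of finitely many chirps $f_{kN}$, $k\neq0$, with bounded coefficients. Lemma 9 gives $\Vert\mathcal N_{p_N}-\mathcal N_q\Vert_\diamond\to0$, so $\kappa(T)=0$. Moreover, $|p_N-q|\le cq$ with $c$ independent of $N$. Lemma 10 gives (5) for large $N$. ∎

## IX. Conclusion

The reduction of [1] extends to all densities on the line exactly when $\delta=0$, and to all densities on some window exactly when $\delta<\infty$. For a given spacing $0<\delta<\infty$, the harmonic oscillator has the longest possible window, and any Hamiltonian that matches it asymptotically contains its spectrum. For sparse spectra, the classical relative entropy gives no positive lower bound on the adaptive Stein exponent.

We have not characterized when the classical Chernoff exponent or the classical Fisher information per channel use is attained. The latter requires a different criterion. For a Gaussian time of unit variance and unknown mean, two levels at distance $\omega$ give the Fisher information rate $\omega^2/(e^{\omega^2}-1)$, by the formula for qubit dephasing in [15]. This tends to the classical value as $\omega\to0$. A bounded Hamiltonian with accumulating eigenvalues therefore reaches the classical rate, although it cannot seize any two distinct members of this family. It would also be useful to evaluate the gap $\eta$ in (3) for particular Hamiltonians.

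## Appendix A: Proof of Lemma 5

The functions $k$ with $\Vert P_\nu*k\Vert_1\to0$ form a closed ideal of the convolution algebra $L^1(\mathbb R)$. By hypothesis, the common zero set of their Fourier transforms lies in $E$. Wiener's localization theorem states that a closed ideal contains every $h\in L^1$ whose Fourier transform has compact support disjoint from this zero set [16, Section 7.2].

Choose countably many Schwartz functions $h_j$, $j\ge1$, with $\Vert h_j\Vert_1=1$ and $\hat h_j$ compactly supported in $\mathbb R\setminus E$, such that the sets $\{\hat h_j\ne0\}$ cover $\mathbb R\setminus E$. Put

$$
g_\nu:=\sum_j2^{-j}|P_\nu*h_j|,\qquad\varepsilon_\nu:=\Vert g_\nu\Vert_1+1/\nu.
$$

Each $h_j$ lies in the ideal, so $\varepsilon_\nu\to0$. With $w(x):=(1+x^2)^{-1}$,

$$
\int dx\,\big[w*(P_\nu+g_\nu/\varepsilon_\nu)\big](x)\le2\pi=\pi\int dx\,P_\nu([x-1,x+1]).
$$

There is thus a point $x_\nu$ at which the left integrand is at most $\pi m_\nu$, where $m_\nu:=P_\nu([x_\nu-1,x_\nu+1])$. That integrand is strictly positive, so $m_\nu>0$.

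Let $\mu_\nu$ be $P_\nu/m_\nu$ translated by $-x_\nu$. Then

$$
\mu_\nu([-1,1])=1,\qquad\int w\,d\mu_\nu\le\pi,\qquad\int dx\,w\,|\mu_\nu*h_j|\le2^j\pi\varepsilon_\nu.
$$

By the first two relations, a subsequence converges vaguely to an admissible measure $\mu$. By (F2), $\operatorname{supp}\mu\prec\Lambda$.

For each $x$, the function $h_j(x-\cdot)/w$ vanishes at infinity, so $\mu_\nu*h_j\to\mu*h_j$ pointwise. The third relation and Fatou's lemma give $\mu*h_j=0$. Hence $\hat h_j\hat\mu=0$ for every $j$, and $\operatorname{supp}\hat\mu\subseteq E$. ∎

## Appendix B: Proof of Lemma 6

Let $\mathcal S$ be the Hilbert–Schmidt class, and let $\Pi,\Pi'$ be the support projections of $\rho,\rho'$. On $L^2(p\,dt;\mathcal S\Pi)$ and $\mathcal S\Pi'$, respectively, define the unit vectors and relative modular operators

$$
\xi(t):=\rho^{1/2},\quad(\Delta Y)(t):=r(t)^{-1}\sigma Y(t)\rho^{-1};\qquad\xi':=\rho'^{1/2},\quad\Delta'Y:=\sigma'Y\rho'^{-1}.
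$$

In the eigenbases of the states, these are nonnegative multiplication operators. They satisfy

$$
-\langle\xi,\ln\Delta\,\xi\rangle=D(\rho\Vert\sigma)+D(p\Vert q),\qquad-\langle\xi',\ln\Delta'\,\xi'\rangle=D(\rho'\Vert\sigma').
$$

Both quantities are finite, and both spectral measures have mean at most one. Thus $|\ln y|$ is integrable against each spectral measure.

For bounded $X$, set $V(X\rho'^{1/2})(t):=U_t^\dagger XU_t\rho^{1/2}$. This extends to an isometry with $V\xi'=\xi$. Taking $X=X\Pi'$ without loss of generality, we find

$$
\Vert\Delta^{1/2}V(X\rho'^{1/2})\Vert^2=\int dt\,q(t)\Vert\sigma^{1/2}U_t^\dagger XU_t\Pi\Vert_2^2\le\operatorname{Tr}[\sigma'XX^\dagger]=\Vert\Delta'^{1/2}(X\rho'^{1/2})\Vert^2.
$$

The vectors $X\rho'^{1/2}$ form a core for $\Delta'^{1/2}$, so the inequality extends to its whole domain.

For $\lambda>0$, put $y_\lambda:=(\Delta+\lambda)^{-1}\xi$, $y'_\lambda:=(\Delta'+\lambda)^{-1}\xi'$, and $w_\lambda:=y_\lambda-Vy'_\lambda$. Then

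$$
\begin{aligned}
\lambda\Vert w_\lambda\Vert^2&\le\Vert(\Delta+\lambda)^{1/2}w_\lambda\Vert^2\\
&=\langle\xi,y_\lambda\rangle-2\langle\xi',y'_\lambda\rangle+\Vert(\Delta+\lambda)^{1/2}Vy'_\lambda\Vert^2\\
&\le\langle\xi,y_\lambda\rangle-\langle\xi',y'_\lambda\rangle.
\end{aligned}
$$

Let $\ell_y(\lambda):=(y+\lambda)^{-1}-(1+\lambda)^{-1}$. Since $\int_0^\infty\ell_y\,d\lambda=-\ln y$, integration gives

$$
\int_0^\infty\Vert\lambda w_\lambda\Vert^2\,\frac{d\lambda}\lambda\le\mathcal E(\rho,\sigma). \tag{13}
$$

We have $w_\lambda=\ell_\Delta(\lambda)\xi-V\ell_{\Delta'}(\lambda)\xi'$, and

$$
\int_0^\infty|\lambda\ell_y(\lambda)|^2\frac{d\lambda}\lambda\le|\ln y|,\qquad\int_0^\infty\lambda^{is}\ell_y(\lambda)\,d\lambda=\frac{i\pi(y^{is}-1)}{\sinh\pi s}.
$$

By the first relation, both terms of $\lambda w_\lambda$ are square integrable in the variable $\ln\lambda$. By the second relation and the spectral theorem, the Fourier transform of $\lambda w_\lambda$ in that variable is

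$$
\frac{i\pi}{\sinh\pi s}\big(\Delta^{is}\xi-V\Delta'^{\,is}\xi'\big).
$$

At time $t$, the vector in parentheses equals $r(t)^{-is}v_s\rho^{1/2}-U_t^\dagger v_s'U_t\rho^{1/2}$. Its norm is therefore $e(s)$. Plancherel's theorem turns (13) into the claim. ∎

## Appendix C: Proof of Lemma 8

Rescale so that $L=2\pi$, and let $n:=\lfloor\pi/d\rfloor$, which we may assume is positive. We claim that every real trigonometric polynomial $f$ of degree at most $n$ that is strictly positive on $X$ has nonnegative mean.

If $f$ has degree $m$, it has $2m$ zeros in $\mathbb C/2\pi\mathbb Z$, counted with multiplicity. The nonreal zeros form pairs $c\pm iy$, each giving a factor $\cosh y-\cos(x-c)$. Each gap of $X$ contains an even number of real zeros. Pair these within the gap as $c\pm h$, with $0\le h\le d/2$, giving factors $\cos h-\cos(x-c)$. All factors are positive on $X$, so $f$ is a positive multiple of their product.

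Each factor is a nonnegative constant plus

$$
\cos\frac d2-\cos(x-c)=2\sin\frac{x-c+d/2}2\,\sin\frac{x-c-d/2}2.
$$

Expanding the product expresses $f$ as a nonnegative combination of functions $g(x+d/2)\,g(x-d/2)$, where $g$ is a product of at most $n$ functions $\sin((x-c)/2)$. Write $g=\sum_kg_ke^{ikx}$, where the frequencies are all integers or all half-integers and satisfy $|k|\le n/2$. The mean of $g(x+d/2)\,g(x-d/2)$ is $\sum_k|g_k|^2\cos kd$. This is nonnegative because $|k|d\le\pi/2$, which proves the claim.

If the required measure did not exist, the origin would lie outside the convex hull of the vectors $(\cos kx,\sin kx)_{k=1}^n$, $x\in X$. A separating hyperplane would give a polynomial of degree at most $n$ and mean zero that is strictly positive on $X$. Subtracting a small positive constant would contradict the claim. ∎
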